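# The law of the averaged periodogram of a high-dimensional linear process

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage in the frequency domain treats a periodogram matrix averaged over $m$ frequencies as if it came from $m$ independent Gaussian vectors. We determine how far this holds in total variation. We consider $T$ observations of a $p$-variate linear process, at a fixed frequency in $(0,\pi)$ other than $\pi/2$ and $2\pi/3$. The filter has short memory and a bounded inverse at that frequency. The innovation coordinates are iid, with all moments finite and a density component bounded below on an interval. We assume $m\le T^{1-\delta}$ and $pm\le T^{2-\delta}$ for some $\delta>0$.

If the excess kurtosis $\kappa$ is nonnegative, the averaged periodogram is within distance $O(\sqrt{pm}/T)$ of the independent Gaussian model in which each innovation variance is perturbed by an independent $N(0,\kappa/T)$ variable. The approximation can fail when $pm$ reaches order $T^2$. For $\kappa$ of either sign, the law depends on the innovations only through $\kappa$, up to the same error. If $\kappa\ne0$ and $m\to\infty$, the unperturbed model is valid if and only if $pm^2/T^2\to0$.

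*Key words:* multivariate time series, averaged periodogram, effective sample size, total variation, universality, shrinkage

## 1. Introduction

The averaged periodogram of a $p$-variate time series is a mean of $m$ matrices of rank one, and it is poorly conditioned unless $m$ is much larger than $p$. Böhm and von Sachs [BvS07] regularized it by adapting the linear shrinkage of [LW04]. Their guiding principle is that the span $m$ plays the role of the sample size. They justify it at the level of quadratic risk, for Gaussian series of length $T$ with $mp/T\to0$. They also point out that the decision theoretic methods for covariance matrices are hard to carry over, since these rest on the exact distribution of an independent sample.

The question behind this is whether the averaged periodogram has the *distribution* of a matrix computed from $m$ independent Gaussian vectors. An answer in total variation applies at once to its eigenvalues, its eigenvectors, its inverse, and every estimator or test derived from it.

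We answer the question for linear processes with short memory and iid, suitably smooth innovation coordinates, at one nonexceptional frequency. The precise assumptions are in section 2.2. The filter need not be sparse or diagonalizable. When $p$ and $m$ are of the same order and tend to infinity, the results read as follows.

- If the innovations have zero excess kurtosis, the independent Gaussian model is valid up to $p=T^{1-\delta}$.
- For any other kurtosis, it is valid exactly when $p=o(T^{2/3})$.
- For positive kurtosis, a random perturbation of the spectrum of order $T^{-1/2}$ restores it up to $p=T^{1-\delta}$.

In this regime the condition of [BvS07] amounts to $p=o(T^{1/2})$.

The proof does not approximate the joint law of the Fourier transforms. It uses the fact that the averaged periodogram is unchanged when they are mixed by a unitary matrix. This symmetry makes every bounded statistic insensitive, on average, to perturbations that are localized in time. Leakage and the non-Gaussian cumulants are sums of such perturbations, and only one part of the fourth cumulant survives.

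Section 2 states the results, and section 3 draws consequences for estimation and testing. Section 4 discusses earlier work and the limits of the theory. The proofs are in appendix A. They rely on properties of Fourier transforms and on two probabilistic lemmata, collected in appendix B.

## 2. Theoretical results

### 2.1. *The averaged periodogram and the Whittle model*

We observe $X_1,\dots,X_T$ from

$$X_t=\sum_{j\in\mathbb Z}A_j\xi_{t-j},$$

where the $A_j$ are real $p\times p$ matrices and the innovations have identity covariance. The transfer function and the spectrum are

$$A(\lambda)=\sum_jA_je^{-ij\lambda},\qquad g(\lambda)=\frac1{2\pi}A(\lambda)A(\lambda)^*.$$

For an odd span $m$, put $\mu_k=2\pi k/T$ and $\lambda_k=\omega+\mu_k$, where $|k|\le(m-1)/2$. The averaged periodogram at $\omega$ is

$$\hat f=\frac1m\sum_kd(\lambda_k)d(\lambda_k)^*,\qquad d(\lambda)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{-it\lambda}.$$

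For a vector $v\in[0,\infty)^p$ of innovation variances, define

$$g^v(\lambda)=\frac1{2\pi}A(\lambda)\operatorname{diag}(v)A(\lambda)^*,\qquad S^v=\frac1m\sum_kz_kz_k^*,$$

where the $z_k$ are independent, centered, circular complex Gaussian vectors with covariances $g^v(\lambda_k)$. We call $S^{\mathbf 1}$, with all variances equal to one, the *Whittle model*. We write $d_{TV}$ for the total variation distance between the laws of two random matrices.

### 2.2. *Kolmogorov asymptotic framework*

The dimension, the span and the filter may depend on $T$. The innovation law and the frequency are fixed.

**Assumption 1** *The coordinates $\xi_{t,c}$, $t\in\mathbb Z$, $1\le c\le p$, are independent copies of a variable $\xi$ with mean zero, variance one and finite moments of all orders. On some interval, the law of $\xi$ dominates a positive multiple of Lebesgue measure.*

We put $\kappa=\mathrm E\,\xi^4-3$. Some smoothness is unavoidable: with discrete innovations and a finite filter, $\hat f$ is discrete and its distance from the Whittle model is one.

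**Assumption 2** *We have $\omega\in(0,\pi)\setminus\{\pi/2,2\pi/3\}$, and for a constant $K$,*

$$\sum_j(1+j^2)\|A_j\|_{op}\le K,\qquad \|A(\omega)^{-1}\|_{op}\le K.$$

**Assumption 3** *For a constant $\delta>0$, $m\le T^{1-\delta}$ and $pm\le T^{2-\delta}$.*

The ratio $p/m$ is unrestricted, so $\hat f$ may be singular, and $p$ may exceed $T$. Two rates will appear:

$$\theta=\frac{\sqrt{pm}}T,\qquad \tau=\frac{m\sqrt p}T=\theta\sqrt m.$$

Constants $C$ depend only on $K$, $\delta$, $\omega$ and the innovation laws.

### 2.3. *The law of the averaged periodogram*

The sample variance of one innovation coordinate has variance $(2+\kappa)/T$, which differs from its Gaussian value by $\kappa/T$. Our main result says that this excess is the only non-Gaussian feature visible in $\hat f$.

**Theorem 1** *Let Assumptions 1 to 3 hold and let $\kappa\ge0$. Put*

$$V_c=\big|1+\sqrt{\kappa/T}\,\gamma_c\big|,\qquad c=1,\dots,p,$$

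*with independent standard normal $\gamma_c$, and generate $S^V$ conditionally on $V$. Then*

$$d_{TV}(\hat f,S^V)\le C\,\frac{\sqrt{pm}}T.$$

Thus, on a suitable probability space, $\hat f$ equals an average of $m$ conditionally independent Gaussian outer products with probability at least $1-C\theta$. The exponent $2$ in Assumption 3 cannot be increased, even for Gaussian series.

**Proposition 1** *Let $X_t=\xi_t+\frac12\xi_{t-1}$ with Gaussian innovations, let $\omega$ be as in Assumption 2, and let $m\le T^{1-\delta}$. For all large $T$ and every $p$,*

$$d_{TV}(\hat f,S^{\mathbf 1})\ge\frac{\theta^2}{\theta^2+C}.$$

### 2.4. *The role of the kurtosis*

The next two results allow kurtosis of either sign. The first does not require the third moments to agree.

**Theorem 2** *Let Assumptions 2 and 3 hold. Let $\hat f$ and $\hat f'$ come from the same filter and from two innovation laws satisfying Assumption 1, with excess kurtoses $\kappa$ and $\kappa'$. Then*

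$$d_{TV}(\hat f,\hat f')\le C\big(\theta+|\kappa-\kappa'|\,\tau\big).$$

The second determines when the perturbation in Theorem 1 can be omitted.

**Theorem 3** *Under Assumptions 1 to 3,*

$$d_{TV}(\hat f,S^{\mathbf 1})\le C(\theta+|\kappa|\tau).$$

*If $\kappa\ne0$ and $m\to\infty$, then also $d_{TV}(\hat f,S^{\mathbf 1})\ge\tau^2/(\tau^2+C)$ for large $T$. In that case the distance tends to zero if and only if $pm^2/T^2\to0$, and it tends to one if $pm^2/T^2\to\infty$.*

## 3. Consequences for estimation and testing

Assumptions 1 to 3 are in force in this section. Let $\mathcal L$ be a measurable function of a matrix, with values in $[0,1]$. It may be a bounded loss of a shrinkage estimator or the indicator that a test rejects, and it may depend on $T$ and $g$.

**Corollary 1** *If $\kappa\ge0$, then*

$$\inf_v\mathrm E\,\mathcal L(S^v)-C\theta\le\mathrm E\,\mathcal L(\hat f)\le\sup_v\mathrm E\,\mathcal L(S^v)+C\theta,$$

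*where $v$ ranges over $\max_c|v_c-1|\le3\sqrt{\kappa\log T/T}$.*

A guarantee for independent Gaussian vectors therefore carries over if it is uniform on a neighborhood of the spectrum of radius $C\sqrt{\log T/T}$ in operator norm. The procedure need not be continuous.

For independent component series, the perturbation cancels from the coherence matrix $\operatorname{coh}(S)=(S_{cc'}/\sqrt{S_{cc}S_{c'c'}})$.

**Corollary 2** *If $\kappa\ge0$ and all $A_j$ are diagonal, then $d_{TV}(\operatorname{coh}\hat f,\operatorname{coh}S^{\mathbf 1})\le C\theta$.*

The vectors of the Whittle model are not identically distributed. In a smaller range they can be replaced by an iid sample.

**Corollary 3** *Let $mW$ be complex Wishart with $m$ degrees of freedom and scale matrix $g(\omega)$. For every $\kappa$,*

$$d_{TV}(\hat f,W)\le C\Big(\tau+\tau^2+\sqrt{pm}\,\frac{m^2}{T^2}\Big).$$

*In particular, the distance tends to zero if $p\asymp m$ and $p=o(T^{2/3})$.*

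In this range, any estimator designed for a complex Wishart matrix has asymptotically the same loss distribution when applied to $\hat f$. The limit laws of the extreme eigenvalues of $g(\omega)^{-1}\hat f$ transfer as well. The largest obeys the Tracy–Widom law when $p/m$ has a limit in $(0,1]$ and $p\to\infty$ [Joh00]. For $p=m$, the smallest, multiplied by $p^2$, is asymptotically standard exponential [Ede88].

## 4. Discussion

The complex Wishart approximation for fixed dimension and span is classical [Goo63], [Bri75]. For growing dimension, Deitmar [Dei24] proves the Marchenko–Pastur law for averaged periodograms of linear processes with general filters. Loubaton and Rosuel [LR21] study linear spectral statistics of the coherence matrix for complex Gaussian series with independent components. Loubaton, Rosuel and Vallet [LRV25] obtain a central limit theorem in that setting for $p\asymp m\asymp T^\alpha$, $1/2<\alpha<4/5$. These are the closest results known to us. They concern particular functions of the eigenvalues, whereas Theorem 1 describes the law of the entire matrix.

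Total variation comparisons between Wishart and Gaussian symmetric matrices are given in [JL15], [BDER16] and, for log-concave entries, [BG18]. They require the sample size to exceed the cube of the dimension. Theorem 2 resembles the four moment theorem of [TV12], which concerns local eigenvalue statistics for independent entries. For scalar linear processes it is well known that the kurtosis affects spectral means like a random scale factor and cancels from ratios [DJ96]. Theorem 1 is a high-dimensional counterpart in total variation.

The proofs use the cumulant expansion familiar from [KKP96] and the splitting of a smooth component used in [BC16]. Lemma 1 is an identity of Schwinger–Dyson type; see [CGM09] for such identities on the unitary group. The new steps are Lemmata 2 and 3, which apply it to the expected derivatives of an arbitrary bounded statistic.

Several questions remain open. For $\kappa<0$ we have universality, but no explicit model beyond the threshold of Theorem 3. We do not treat the excluded frequencies, the joint law over many bands, nonlinear processes, or dependent innovation coordinates.

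Finally, the results apply to functions of $\hat f$ alone. The data driven weight of [BvS07] also uses the individual periodogram ordinates. It becomes a function of $\hat f$ if their variance estimate is replaced by $(\operatorname{tr}\hat f)^2/(pm)$, as their Theorem 1 suggests.

## Appendix A. Proofs

### A.1. *Notation*

Put $\varepsilon=m/T$, so that $\tau=\varepsilon\sqrt p$ and $m\theta=\varepsilon\sqrt{pm}$. Constants implied by $\lesssim$ and $O(\cdot)$ may also depend on the orders of tensors and expansions. Since $\theta\ge1/T$, we may assume that $T$ is large.

For real $t$, define the unit vectors

$$w_t^\pm=m^{-1/2}(e^{\mp it\mu_k})_k\in\mathbb C^m.$$

A dot denotes the bilinear product, without conjugation. Then $w_t^+\cdot w_s^-=D(t-s)$, where $D$ is a real Dirichlet kernel with $|D|\le1$. Let $\Delta_h=\operatorname{diag}(e^{-ih\mu_k})$. With sums over $s=1,\dots,T$, orthogonality of the exponentials and the usual bound on $D$ give

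$$\varepsilon\sum_sw^+_{s+h}\otimes w^-_s=\Delta_h,\qquad \varepsilon\sum_sD(t-s)w^\pm_{s+h}=w^\pm_{t+h},\tag{A.1}$$

$$\varepsilon\sum_sD(t-s)^2=1,\qquad \varepsilon\sum_s|D(t-s)|\lesssim\log T.\tag{A.2}$$

**Tensors.** We identify a complex $p\times m$ matrix $y$ with $(y^+,y^-)=(y,\bar y)$ in $\mathcal V=\mathbb C^2\otimes\mathbb C^p\otimes\mathbb C^m$, and write $\nabla$ for the Wirtinger gradient. These coordinates differ from real ones by a fixed multiple of a unitary map.

Each leg of a tensor in $\mathcal V^{\otimes j}$ carries a sign, a channel index and a frequency index. In tensor products we group channel and frequency factors as convenient. The norm $\|\cdot\|$ is the Euclidean norm of all entries, and $M[R]$ is the bilinear pairing of two tensors.

A tensor is *$r$-localized* if $r$ of its legs have definite signs $\sigma_1,\dots,\sigma_r$ and their frequency indices split off as a factor $w_{t_1}^{\sigma_1}\otimes\dots\otimes w_{t_r}^{\sigma_r}$. Their channel indices are unrestricted. We use the norm

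$$\|R\|_{(r)}=\inf\Big\{\sum_n\|R_n\|:\ R=\sum_nR_n,\ \text{each }R_n\text{ is }r\text{-localized}\Big\}\ge\|R\|.$$

**Models.** Let $Y$ have columns $\sqrt{2\pi}\,d(\lambda_k)$, so that $\hat f=YY^*/(2\pi m)$. Then $Y=\sum_a\xi_a\ell_a$, where $a=(s,c)\in\mathbb Z\times\{1,\dots,p\}$ and

$$\ell_{s,c}^\sigma=\sqrt\varepsilon\sum_{j:\,1\le s+j\le T}e^{-i\sigma(s+j)\omega}A_j^{(c)}\otimes w^\sigma_{s+j}.$$

Here $A_j^{(c)}$ is column $c$ of $A_j$. Put $\Lambda_l=\sum_a\ell_a^{\otimes l}$. Let $Z^v$ have the columns $\sqrt{2\pi}\,z_k$ of section 2.1, and write $\mathrm E\,Z^v\otimes Z^v=\sum_cv_cC_c$.

An *admissible model* is $Y'=\sum_a\zeta_a\ell_a+Z^v$, with iid $\zeta_a$ independent of $Z^v$, of one of two kinds, both indexed by $u\in[0,1]$:

1. $\zeta=\sqrt u\,\xi$ and $v\in[0,2]^p$, where $u\ge1/2$ or $\min_cv_c\ge1/4$;
2. $v=0$, and the law of $\zeta$ is the mixture, with weights $u$ and $1-u$, of the two laws in Theorem 2.

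The cumulants of $\zeta$ are denoted by $\kappa_l(u)$.

**Test functions.** Fix a measurable $\Phi$ with values in $[0,1]$ and put

$$\varphi(y)=\mathrm E\,\Phi\big((y+T^{-3}G)(y+T^{-3}G)^*\big),\qquad M_j=\mathrm E\,\nabla^j\varphi(Y'),$$

where $G$ is standard complex Gaussian. Then $\varphi(yU)=\varphi(y)$ for unitary $U$, and $M_j$ is symmetric. By Lemma 5, $\|M_j\|\lesssim1$, and it suffices to compare expectations of $\varphi$. All bounds below are uniform in $\Phi$ and in the admissible model.

### A.2. *Three lemmata on the derivatives of a test function*

For a leg $b\ge2$, define $\Omega_b$ by its action on the frequency factors $x\otimes x'$ of legs $1$ and $b$:

$$x\otimes x'\mapsto\begin{cases}x'\otimes x&\text{if the signs agree (exchange)},\\-(x\cdot x')\sum_ke_k\otimes e_k&\text{if the signs differ (contraction)}.\end{cases}$$

Here $(e_k)$ is the standard basis, so $\|\sum_ke_k\otimes e_k\|=\sqrt m$. Take $H$ and $B_2$ from Lemma 4, with $x_c=\kappa_2(u)+v_c$, and set

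$$K_2=H+\kappa_2(u)B_2,\qquad K_l=\kappa_l(u)\Lambda_l\quad(l\ge3).$$

**Lemma 1** *For every $N$ there is an $n$ such that, for all tensors $R$ of order $j\ge1$,*

$$m\,M_j[R]=-\sum_{b=2}^jM_j[\Omega_bR]-\sum_{l=2}^n\frac{M_{j+l}[\Omega_{j+1}(R\otimes K_l)]}{(l-1)!}+O(T^{-N}\|R\|).\tag{A.3}$$

**Proof.** For $P\in\mathbb C^{m\times m}$, let $L_P$ act on the frequency index by $P$ for sign $+$ and by $-P^{\mathsf T}$ for sign $-$. Unitary invariance gives $\nabla\varphi(y)[L_Py]=0$ for skew-Hermitian $P$, and hence for all $P$ by complex linearity. Differentiating $j$ times gives

$$\sum_{b=1}^j\nabla^j\varphi(y)[L_P^{(b)}R]+\nabla^{j+1}\varphi(y)[R\otimes L_Py]=0,$$

where $L_P^{(b)}$ acts on leg $b$. We take expectations and apply Lemma 6(a).

The covariance of $Y'$ is $J+K_2$, with $J$ as in Lemma 4(c). The part $J$ contributes nothing, because $(L_P^{(1)}+L_P^{(2)})J=0$ and both $J$ and $M_{j+2}$ are symmetric. For $\|P\|_{op}\le1$ and $n$ large we obtain

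$$\sum_{b=1}^jM_j[L_P^{(b)}R]+\sum_{l=2}^n\frac{M_{j+l}[R\otimes L_P^{(1)}K_l]}{(l-1)!}=O(T^{-N-2}\|R\|).$$

Suppose leg 1 of $R$ has sign $+$ and a unit frequency factor $x$. Apply the last identity with this factor replaced by $e_k$ and with $P=xe_k^{\mathsf T}$, and sum over $k$. Leg 1 yields $mM_j[R]$, and every other leg yields the corresponding $\Omega$. For sign $-$, use $P=-e_kx^{\mathsf T}$. A general $R$ is a sum of $2m$ such tensors, each of norm at most $\|R\|$. □

**Lemma 2** *For $0\le r\le j$, $\ |M_j[R]|\lesssim m^{-\lceil r/2\rceil/2}\|R\|_{(r)}$.*

**Proof.** Let $\alpha(j,r)$ be the supremum of $|M_j[R]|$ over $r$-localized $R$ of norm one. Lemma 5 gives $\alpha(j,r)\lesssim1$, which settles $r=0$.

Let $r\ge1$. By symmetry we may assume that leg 1 is localized, with factor $w_t^\sigma$. The terms of (A.3) are of five types.

1. An exchange within $R$ is $r$-localized and has norm at most one.
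2. A contraction within $R$ is $(r-2)_+$-localized and has norm at most $\sqrt m$.
3. An exchange with $K_l$ moves $w_t^\sigma$ to leg $j+1$. It is $r$-localized, with norm at most $\|K_l\|\lesssim m\theta$ by Lemma 4.
4. A contraction with $H$ puts the factors $(\Delta_h-\mathrm{Id})w_t^\sigma$ on leg $j+2$. By (B.2), these are mixtures of translates $w_{t+x}^\sigma$. The result has $\|\cdot\|_{(r)}\lesssim\sqrt m\sum_h\|\Gamma_h\|\,|h|\varepsilon\lesssim m\theta$.
5. Let $F$ be an $l$-localized tensor of order $l$ whose first leg is at time $t'$. A contraction with $F$ is $(r+l-2)$-localized and has norm at most $\sqrt m\,|D(t-t')|\,\|F\|$.

We apply item 5 to the decompositions in Lemma 4(a) and, for $l\ge4$, to (B.1), summing over $s$ with (A.2). This gives the following bounds for the contractions:

$$B_2:\ \|\cdot\|_{(r)}\lesssim m\theta,\qquad \Lambda_3:\ \|\cdot\|_{(r+1)}\lesssim m\theta,\qquad \Lambda_l\ (l\ge4):\ \|\cdot\|_{(r+2)}\lesssim m\theta\log T.\tag{A.4}$$

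Taking $N=r$ in (A.3), we conclude that

$$m\,\alpha(j,r)\le j\,\alpha(j,r)+j\sqrt m\,\alpha(j,(r-2)_+)+O\Big(m\theta\log T\max_{2\le l\le n}\alpha(j+l,r)+T^{-r}\Big).$$

If $m\ge2j$, the first term on the right can be absorbed. Induction on $r$ then gives

$$\alpha(j,r)\lesssim m^{-\lceil r/2\rceil/2}+\theta\log T\max_{2\le l\le n}\alpha(j+l,r).$$

This also holds for $m<2j$, since $\alpha\lesssim1$. As $\theta\le T^{-\delta/2}$, a bounded number of iterations, followed by the bound $\alpha\lesssim1$, makes the last term $O(T^{-r})$. □

Lemmata 2 and 4 show that

$$|M_2[B_2]|+|M_3[\Lambda_3]|+|M_4[B_4]|+\sum_{l=5}^n|M_l[\Lambda_l]|\lesssim\theta,\qquad |M_4[\Lambda_4]|\lesssim\tau.\tag{A.5}$$

For instance, the terms with $l\ge5$ are $O(m^{-3/2}\cdot m\varepsilon^{3/2}\sqrt p)=O(\theta\sqrt\varepsilon)$. It remains to identify the fourth order term.

**Lemma 3** $\displaystyle M_4[\Lambda_4]=\frac3T\sum_cM_4[C_c\otimes C_c]+O(\theta).$

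**Proof.** Write $w(t_1,\dots,t_4)=w^+_{t_1}\otimes w^-_{t_2}\otimes w^+_{t_3}\otimes w^-_{t_4}$. For $\mathbf t\in\mathbb R^4$ let

$$\begin{aligned}\Xi_{\mathbf t}=\frac1{T^2}\sum_{s,s'=1}^T\big[\,&w(s+t_1,s+t_2,s+t_3,s+t_4)\\
{}-{}&w(s+t_1,s+t_2,s'+t_3,s'+t_4)\\
{}-{}&w(s+t_1,s'+t_2,s'+t_3,s+t_4)\big].\end{aligned}$$

For $j\ge4$, let $\beta(j)$ be the supremum of $|M_j[\Xi_{\mathbf t}\otimes R_0]|$ over $\mathbf t$ and $\|R_0\|\le1$. Here the first four legs have signs $(+,-,+,-)$, and $R_0$ carries their channel indices and all other legs. We claim that $\beta(j)\lesssim m^{-3/2}$. We apply (A.3) with $N=1$ and bound its right side by Lemma 2.

*Terms within the tensor.* Exchanges leave four localized legs and contribute $O(m^{-1})$. Contractions with a leg $b\ge5$ leave three and contribute $O(\sqrt m\cdot m^{-1})$.

In the contraction of legs 1 and 2, the first two terms of $\Xi_{\mathbf t}$ cancel exactly. By (A.1), the third leaves on legs 3 and 4, up to sign, the factor

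$$\frac1{mT}\sum_sw^+_{s+t_1-t_2+t_3}\otimes w^-_{s+t_4}.$$

It contributes $O(\sqrt m\cdot m^{-1}\cdot m^{-1/2})$. For legs 1 and 4, the first and third terms cancel, and the second is bounded in the same way.

*Terms that reproduce the form of the tensor.* An exchange with $K_l$ gives, after relabeling legs, $\Xi_{\mathbf t}\otimes R_0'$ with $\|R_0'\|\lesssim m\theta$. A contraction with $H$ gives a mixture of such tensors, of total weight $O(m\theta)$, in which $t_1$ is translated. This uses that the measures in (B.2) do not depend on $t$. Together these terms contribute $O(m\theta\max_l\beta(j+l))$.

*The other contractions.* By (A.4), those with $\Lambda_l$, $l\ge3$, leave at least five localized legs and contribute $O(m\theta\log T\cdot m^{-3/2})$. Those with $B_2$ leave four. They carry a factor $|D(s+t_1-t')|$, whose average over $s$ is $O(m^{-1}\log T)$ by (A.2). They therefore contribute $O(m^{-1}\theta\log T)$.

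Dividing by $m$ gives $\beta(j)\lesssim m^{-3/2}+\theta\max_l\beta(j+l)$. Since $\beta\lesssim1$, a bounded number of iterations proves the claim.

By (A.5), we may replace $\Lambda_4$ by the tensor $\Lambda_4^\circ$ of Lemma 4. Its six sign patterns contribute equally. With $\sigma=(+,-,+,-)$,

$$M_4[\Lambda_4^\circ]=6\varepsilon^2T\sum_{\mathbf j}M_4\Big[A^\sigma_{\mathbf j}\otimes\frac1T\sum_sw(s+j_1,\dots,s+j_4)\Big].$$

Replace the single average by the sum of the two double averages in $\Xi_{\mathbf j}$. The error is $O(\varepsilon^2T\sqrt p\,m^{-3/2})=O(\theta)$.

Let $C_c^{+-}$ be the $(+,-)$ component of $C_c$. By (A.1), each double average, summed over $\mathbf j$, gives $m^{-2}\sum_cM_4[C_c^{+-}\otimes C_c^{+-}]$. By symmetry this equals $\frac14m^{-2}\sum_cM_4[C_c\otimes C_c]$. Finally, $6\varepsilon^2T\cdot2/(4m^2)=3/T$. □

### A.3. *Proof of Theorem 1*

Put $\Psi(u,v)=\mathrm E\,\varphi(\sqrt u\,Y+Z^v)$ and $\partial_c=\partial/\partial v_c$. The Gaussian heat equation gives

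$$\partial_c\Psi=\tfrac12M_2[C_c],\qquad\partial_c^2\Psi=\tfrac14M_4[C_c\otimes C_c].$$

We have $\kappa_2(u)=u$ and $\kappa_4(u)=u^2\kappa$. Lemma 6(b), (A.5) and Lemma 3 therefore give, for admissible $(u,v)$,

$$\partial_u\Psi-\sum_c\partial_c\Psi=\frac{u\kappa}T\sum_c\partial_c^2\Psi+O(\theta),\qquad \frac1T\Big|\sum_c\partial_c^2\Psi\Big|\lesssim\tau.\tag{A.6}$$

We cancel the second derivatives by making $v$ random. Set

$$u_0=1-T^{-1/2},\qquad\eta(u)=\Big(\frac\kappa T\Big(1-\frac{u^2}{u_0^2}\Big)_+\Big)^{1/2},\qquad v_c(u)=1-u+\eta(u)\gamma_c.$$

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\rho(\gamma)=\prod_c\chi(T^{-1/8}\gamma_c)$.

For $u\le u_0$ we have $\eta(u)^2\le2\kappa(1-u)/T$, so $\eta(u)/(1-u)\lesssim T^{-1/4}$. On the support of $\rho$, therefore, $|v_c(u)-(1-u)|\le(1-u)/2$ for all $u$, and the model is admissible.

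The function $h(u)=\mathrm E[\rho(\gamma)\Psi(u,v(u))]$ is continuous on $[0,1]$. For $0<u<u_0$, Gaussian integration by parts gives

$$h'(u)=\mathrm E\Big[\rho\Big(\partial_u\Psi-\sum_c\partial_c\Psi+\eta\eta'\sum_c\partial_c^2\Psi\Big)\Big]+\eta'\sum_c\mathrm E\Big[\frac{\partial\rho}{\partial\gamma_c}\,\partial_c\Psi\Big].$$

The integral of the last term is smaller than any power of $1/T$. Indeed, $|\partial_c\Psi|\lesssim\|C_c\|\lesssim\sqrt m$, $\int|\eta'|\lesssim1$, and $\partial\rho/\partial\gamma_c$ vanishes unless $|\gamma_c|\ge T^{1/8}$.

Since $\eta\eta'=-u\kappa/(Tu_0^2)$, (A.6) bounds the first term by $O(\theta+\tau T^{-1/2})=O(\theta)$. On $(u_0,1)$ we have $\eta=0$, so $|h'|\lesssim\tau$, and this interval has length $T^{-1/2}$. Hence $|h(1)-h(0)|\lesssim\theta$.

By Lemma 5 and the Gaussian tail bound, $h(1)$ and $h(0)$ are within $O(T^{-2})$ of $\mathrm E\,\Phi(2\pi m\hat f)$ and $\mathrm E\,\Phi(2\pi mS^V)$, respectively. Taking the supremum over $\Phi$ proves the theorem. □

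### A.4. *Proof of Proposition 1*

Suppose a statistic has variances $s_0^2$ and $s_1^2$ under two laws, and that its means differ by $a$. Centering it at the midpoint of the means and applying the Cauchy–Schwarz inequality gives

$$d_{TV}\ge\frac{a^2}{a^2+2s_0^2+2s_1^2}.\tag{A.7}$$

We use the statistic $\operatorname{tr}YY^*$. Its variance is $O(pm)$ in both models, since they are Gaussian with bounded covariance operators. A direct computation gives

$$\mathrm E|Y_{ck}|^2=\tfrac54+(1-1/T)\cos\lambda_k,$$

against $\frac54+\cos\lambda_k$ in the Whittle model. As $\cos\omega\ne0$, the means differ by at least a constant times $pm/T$, and (A.7) gives the result. □

### A.5. *Proof of Theorem 2*

We use the admissible models of the second kind. Here $\kappa_2(u)=1$ and $\kappa_4(u)=u\kappa+(1-u)\kappa'$, and every cumulant is a polynomial in $u$. By Lemma 6(b) and (A.5),

$$\Big|\frac d{du}\mathrm E\,\varphi(Y')\Big|\lesssim\theta+|\kappa-\kappa'|\tau.$$

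Integrating over $u$ and applying Lemma 5 at the endpoints proves the theorem. □

### A.6. *Proof of Theorem 3*

For the upper bound, pass to Gaussian innovations by Theorem 2 and then apply Theorem 1.

For the lower bound, let $y=A(\omega)^{-1}Y$ under the process and $y=A(\omega)^{-1}Z^{\mathbf 1}$ under the Whittle model. Let $b_c$ be the Whittle mean of $\sum_k|y_{ck}|^2$, and put

$$q_c=m^{-1/2}\Big(\sum_k|y_{ck}|^2-b_c\Big),\qquad Q=\sum_cq_c^2.$$

This is a function of $YY^*$.

*Means.* By Lemma 4(d), second moments of the entries of $y$ differ between the two models by $O(1/T)$. In the Whittle model, distinct columns are independent and circular. Hence the squared mean of $q_c$, and the part of its variance determined by second moments, each change by $O(1/T)$.

The rest of the variance comes from fourth cumulants. Put $\tilde A_k=A(\omega)^{-1}A(\lambda_k)$, so that $\|\tilde A_k-\mathrm{Id}\|_{op}\lesssim\varepsilon$. By Lemma 4(a) and (d),

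$$\operatorname{cum}(y_{ck},\bar y_{ck},y_{ck'},\bar y_{ck'})=\frac\kappa T\sum_{c'}|(\tilde A_k)_{cc'}|^2|(\tilde A_{k'})_{cc'}|^2+O(T^{-2})=\frac{\kappa+O(\varepsilon)}T.$$

The means of $Q$ thus differ by $p\varepsilon(\kappa+O(\varepsilon+1/m))$.

*Variances.* In both models, $q_c-\mathrm Eq_c$ is a centered quadratic form in iid variables, whose matrix has rank at most $2m$ and operator norm $O(m^{-1/2})$. The fourth moment of such a form is at most a constant times the fourth power of its Hilbert–Schmidt norm [BS10, Lemma B.26]. So $\mathrm Eq_c^4\lesssim1$.

Since $\xi$ has infinite support, equivalence of norms in finite dimension gives $\operatorname{Var}F(\xi)\lesssim\mathrm EF'(\xi)^2$ for polynomials $F$ of degree at most four. The Efron–Stein inequality and the bounded covariance of $y$ now give

$$\operatorname{Var}Q\lesssim\mathrm E\|\nabla_yQ\|^2\lesssim\sum_c\mathrm E\Big[q_c^2\,\frac1m\sum_k|y_{ck}|^2\Big]\lesssim p.$$

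The same argument applies to the Whittle model. Inequality (A.7) yields the lower bound. □

### A.7. *Proofs of the corollaries*

Corollary 1 follows from Theorem 1, because $\mathrm P(\max_c|\gamma_c|>3\sqrt{\log T})\le2pT^{-9/2}\lesssim\theta$.

For diagonal filters, $S^V$ has the law of $\operatorname{diag}(V)^{1/2}S^{\mathbf 1}\operatorname{diag}(V)^{1/2}$ with $V$ independent of $S^{\mathbf 1}$. This proves Corollary 2.

For Corollary 3, Theorem 3 leaves only the comparison of $S^{\mathbf 1}$ with $W$. Take $x_c=1$ in Lemma 4(c) and consider the Gaussian matrices with covariance $J+uH$, $0\le u\le1$. Their columns are independent, with covariances $2\pi((1-u)g(\omega)+ug(\lambda_k))$, which are bounded below. The proofs of Lemmata 1 and 5 apply and give

$$\frac d{du}\mathrm E\,\varphi=\tfrac12M_2[H],\qquad mM_2[H]=-M_2[\Omega_2H]-uM_4[\Omega_3(H\otimes H)].$$

The band is symmetric, so $|\operatorname{tr}(\Delta_h-\mathrm{Id})|\lesssim mh^2\varepsilon^2$. Hence $\|\Omega_2H\|\lesssim m\varepsilon^2\sqrt{pm}$.

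The exchange part of $\Omega_3(H\otimes H)$ has norm at most $\|H\|^2\lesssim pm\varepsilon^2$. The contraction part obeys the same bound, since $\|(\Delta_h-\mathrm{Id})(\Delta_{h'}-\mathrm{Id})\|\lesssim|hh'|\varepsilon^2\sqrt m$. Therefore $d_{TV}(S^{\mathbf 1},W)\lesssim\varepsilon^2\sqrt{pm}+\tau^2$. □

## Appendix B. Cumulants of Fourier transforms and probabilistic lemmata

For signs $\sigma=(\sigma_1,\dots,\sigma_l)$, put $|\sigma|=\sum_b\sigma_b$. Expanding $\Lambda_l$ shows that its component with these signs is

$$\Lambda_l^\sigma=\varepsilon^{l/2}\sum_{\mathbf j\in\mathbb Z^l}A^\sigma_{\mathbf j}\otimes\sum_{s\in I(\mathbf j)}e^{-is|\sigma|\omega}F_s,\tag{B.1}$$

where

$$A_{\mathbf j}^\sigma=e^{-i\omega\sum_b\sigma_bj_b}\sum_c\bigotimes_bA_{j_b}^{(c)},\qquad F_s=\bigotimes_bw_{s+j_b}^{\sigma_b},$$

and $I(\mathbf j)=\{s:1\le s+j_b\le T\text{ for all }b\}$. This is an interval of at most $T$ integers, and it differs from $\{1,\dots,T\}$ in at most $2\max_b|j_b|$ points. Moreover $\|A^\sigma_{\mathbf j}\|\le\sqrt p\prod_b\|A_{j_b}\|_{op}$.

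Let $\Lambda_l^\circ$ be obtained from (B.1) by keeping only the patterns with $|\sigma|=0$ and replacing $I(\mathbf j)$ by $\{1,\dots,T\}$. Put $B_l=\Lambda_l-\Lambda_l^\circ$.

**Lemma 4**

(a) *We have $\Lambda_2^\circ=\sum_cC_c$, $\Lambda_3^\circ=0$, and $\|B_l\|_{(l)}\lesssim\varepsilon^{l/2}\sqrt p$ for $l=2,3,4$.*

(b) *For $l\ge4$, $\ \|\Lambda_l\|_{(l)}\lesssim m\varepsilon^{l/2-1}\sqrt p$ and $\|\Lambda_l\|\lesssim\varepsilon^{l/2-1}\sqrt{pm}$.*

(c) *If $0\le x_c\le3$, then $\sum_cx_cC_c=J+H$. Both tensors are symmetric and vanish for equal signs. Their $(+,-)$ components are $\sum_h\Gamma_h\otimes\mathrm{Id}$ and $\sum_h\Gamma_h\otimes(\Delta_h-\mathrm{Id})$, where $\sum_h(1+h^2)\|\Gamma_h\|_{op}\lesssim1$. We have $\|H\|\lesssim\varepsilon\sqrt{pm}$. There are signed measures $\nu_h$ of total variation $O(|h|\varepsilon)$ such that, for all $t$,*

$$(\Delta_h-\mathrm{Id})w_t^\pm=\int w^\pm_{t+x}\,\nu_{\pm h}(dx).\tag{B.2}$$

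(d) *We have $\|\ell_a\|^2\lesssim\varepsilon$. The covariance of $Y$, as a real vector, has eigenvalues in $[1/C,C]$, so $\sum_a\|\ell_a\|^2\lesssim pm$. The entries of $B_2$ and $B_4$ are $O(T^{-1})$ and $O(T^{-2})$, also after matrices of bounded operator norm are applied to the channel indices.*

**Proof.** (a) The formula for $\Lambda_2^\circ$ follows from (A.1), and no pattern of length three has $|\sigma|=0$. For patterns with $|\sigma|=0$, changing the interval involves at most $2\max_b|j_b|$ tensors $F_s$, each localized and of norm one.

For the other patterns, $\vartheta=|\sigma|\omega\notin2\pi\mathbb Z$ by Assumption 2. Each entry of $F_s$ is the corresponding entry of $F_0$ times $e^{-isx}$, where $x=\sum_b\sigma_b\mu_{k_b}=O(\varepsilon)$. Near $x=0$, the function $(1-e^{-i(\vartheta+x)})^{-1}$ agrees with a smooth periodic function $\sum_na_ne^{-inx}$, where $\sum_n|a_n|\lesssim1$. Summing the geometric series gives

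$$\sum_{s_1\le s<s_2}e^{-is\vartheta}F_s=\sum_na_n\big(e^{-is_1\vartheta}F_{s_1+n}-e^{-is_2\vartheta}F_{s_2+n}\big).$$

In both cases, summation over $\mathbf j$ with Assumption 2 gives the bound.

(b) The first bound is the triangle inequality in (B.1). For the second, (A.2) bounds the squared norm of the sum over $s$ by $\sum_{s,s'}|D(s-s')|^l\le T/\varepsilon=m/\varepsilon^2$.

(c) Take $\Gamma_h=e^{-ih\omega}\sum_jA_{j+h}\operatorname{diag}(x_c)A_j^{\mathsf T}$. The bound on $H$ follows from $|\mu_k|\le\pi\varepsilon$.

Choose a real Schwartz function $\psi$ whose Fourier transform equals one on $[-\pi,\pi]$, and put $\psi_\varepsilon(x)=\varepsilon\psi(\varepsilon x)$. Then $w_t^\pm=\int w^\pm_{t+x}\psi_\varepsilon(x)\,dx$. Since $\Delta_hw_t^\pm=w^\pm_{t\pm h}$, the measure $\nu_h$ with density $\psi_\varepsilon(x-h)-\psi_\varepsilon(x)$ has the stated properties.

(d) The bound on $\ell_a$ is immediate. For $l\ge2$, the value of $A_{\mathbf j}^\sigma$ on a product of unit vectors is at most $\prod_b\|A_{j_b}\|_{op}$. The entries of $F_s$ have modulus $m^{-l/2}$. The decomposition in (a) therefore gives the bounds on the entries, and it shows that $B_2$ has operator norm $O(\varepsilon)$.

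The covariance of $Z^{\mathbf 1}$ is bounded above and below, since $A(\lambda_k)=A(\omega)+O(\varepsilon)$. The covariance of $Y$ differs from it by $B_2$, so it is bounded above and below too. □

**Lemma 5** *In an admissible model, for all $j$ and $a$,*

$$\sup_y\big\|\mathrm E\,\nabla^j\varphi(y+Y'-\zeta_a\ell_a)\big\|\lesssim1.$$

*In particular $\|M_j\|\lesssim1$. Moreover $|\mathrm E\,\varphi(Y')-\mathrm E\,\Phi(Y'Y'^*)|\lesssim T^{-2}$.*

**Proof.** We work in real coordinates. Let $U$ have finitely many iid coordinates with density $q$, where $q$ is Gaussian or an affine image of the density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. Then $\int(q^{(n)})^2/q<\infty$ for every $n$.

For smooth $F$ with $|F|\le1$, integration by parts gives

$$\mathrm E\,\partial^{\mathbf n}F(U)=\pm\mathrm E\Big[F(U)\prod_b\frac{q^{(n_b)}}q(U_b)\Big].$$

Products belonging to multi-indices with different supports are orthogonal. At most $2^j$ multi-indices of order $j$ share a support. Bessel's inequality therefore gives $\|\mathrm E\nabla^jF(U)\|\lesssim1$, whatever the dimension. By the chain rule, for a linear map $\Theta$ and smooth $F$ with $|F|\le1$,

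$$\sup_y\|\mathrm E(\nabla^jF)(y+\Theta U)\|\lesssim1\qquad\text{if }\Theta\Theta^{\mathsf T}\ge C^{-1}\mathrm{Id}.\tag{B.3}$$

If $\min_cv_c\ge1/4$, we apply (B.3) to $Z^v$. Otherwise, Assumption 1 allows us to generate each $\zeta_b$ by a coin toss which, with a fixed positive probability, selects a variable with a density $q$ as above.

By Lemma 4(d), there is a finite set of indices, not containing $a$, over which $\sum_b\ell_b\ell_b^{\mathsf T}$ is bounded below. We use the matrix Chernoff inequality [Tro12]: if independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their sum has expectation at least $\mu\,\mathrm{Id}$, then the sum is at least $\frac\mu2\mathrm{Id}$ with probability at least $1-de^{-\mu/(8R)}$.

The sum over the selected indices is thus bounded below, except with probability at most $2T^2\exp(-T^\delta/C)$. On the good event we condition on the tosses and on all other variables, and apply (B.3). On its complement we use $\|\nabla^j\varphi\|\lesssim T^{3j}$, which holds by Gaussian smoothing. This proves the first assertion.

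With $j=1$, (B.3) shows that on the good event a shift by $y$ changes the conditional law by $O(\|y\|)$ in total variation. Since $\mathrm E\|T^{-3}G\|\lesssim T^{-2}$, the last assertion follows. □

**Lemma 6** *For every $N$ there is an $n$ such that the following hold in an admissible model.*

(a) *Let $\mathcal K_l$ be the cumulant tensors of $Y'$, and let $L$ be a linear map on $\mathcal V$ with $\|L\|_{op}\le1$. Then*

$$\mathrm E\,\nabla^{j+1}\varphi(Y')[R\otimes LY']=\sum_{l=2}^n\frac{M_{j+l}[R\otimes L^{(1)}\mathcal K_l]}{(l-1)!}+O(T^{-N}\|R\|).$$

(b) *For fixed $v$ and $0<u<1$,*

$$\frac\partial{\partial u}\mathrm E\,\varphi(Y')=\sum_{l=2}^n\frac{\kappa_l'(u)}{l!}M_l[\Lambda_l]+O(T^{-N}).$$

**Proof.** For smooth $F$ on the real line,

$$\mathrm E\,\zeta F(\zeta)=\sum_{l=2}^n\frac{\kappa_l(u)}{(l-1)!}\mathrm EF^{(l-1)}(\zeta)+O\big(\mathrm E|\zeta|^{n+1}\|F^{(n)}\|_\infty\big).\tag{B.4}$$

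Indeed, the moment–cumulant recursion makes this exact for polynomials of degree below $n$, and Taylor's theorem gives the remainder.

Apply (B.4) to each $\zeta_a$, after taking the expectation over all other variables, and use Gaussian integration by parts for $Z^v$. By Lemma 5, the total remainder is at most a constant times

$$\|R\|\sum_a\|\ell_a\|^{n+1}\lesssim\|R\|\,pm\,\varepsilon^{(n-1)/2}.$$

By Assumption 3, this is $O(T^{-N}\|R\|)$ for large $n$, which proves (a).

For models of the first kind, the derivative in (b) equals $(2u)^{-1}\sum_a\mathrm E\,\zeta_a\nabla\varphi(Y')[\ell_a]$. The same expansion applies, and $\kappa_l'(u)=l\kappa_l(u)/(2u)$.

For the second kind, let $\xi$ and $\xi'$ have the two innovation laws, and put $F_a(x)=\mathrm E\,\varphi(Y'-\zeta_a\ell_a+x\ell_a)$. The derivative equals $\sum_a(\mathrm EF_a(\xi)-\mathrm EF_a(\xi'))$. Differentiating in $u$ the formal identity between the moment and cumulant series gives

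$$\mathrm EF(\xi)-\mathrm EF(\xi')=\sum_{l=2}^n\frac{\kappa_l'(u)}{l!}\mathrm EF^{(l)}(\zeta)$$

for polynomials of degree at most $n$. For smooth $F$ the error is $O(\|F^{(n+1)}\|_\infty)$, and these errors sum as before.

All interchanges of sums, derivatives and expectations are valid because $\varphi$ has bounded derivatives and $\sum_a\|\ell_a\|<\infty$. □
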